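# Optimal complexity exponents for large-scale nonlinear systems that are definite along the residual: Deterministic and randomized methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Residual methods such as DF-SANE solve $F(x)=0$ when the Jacobian $J$ is definite along the residual. We determine, up to logarithmic factors, the dimension-independent worst-case cost of this task under the hypotheses $\|J\|\le L$ and $\langle JF,F\rangle\ge\mu\|F\|^2$. Let $\kappa=L/\mu$. A deterministic residual method halves $\|F\|$ with $O(\kappa^2)$ function evaluations. We prove that, in sufficiently high dimension, every deterministic method needs $\Omega(\kappa^2/\log\kappa)$ evaluations. On the other hand, a derivative-free method with one random steplength per iteration needs only $O(\kappa^{5/3})$ evaluations, and every randomized method needs $\Omega(\kappa^{5/3}/(\log\kappa)^{1/3})$. Both lower bounds hold even if each evaluation returns all the derivatives of $F$.

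## 1 Introduction

We study the number of evaluations that are necessary to solve

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $n$ is large.

The algorithms SANE [12] and DF-SANE [11] search along $\pm F(x_k)$. La Cruz, Martínez and Raydan [11] proved that $\langle J(x)F(x),F(x)\rangle$ vanishes at the limit points of a subsequence of the DF-SANE iterates. Their local theorem for strongly isolated solutions assumes that this quantity vanishes only where $F$ does. A global and quantitative form of that hypothesis is

$$\|J(x)\|\le L,\qquad \langle J(x)F(x),F(x)\rangle\ge\mu\|F(x)\|^2\qquad\text{for all }x\in\mathbb R^n,\tag{2}$$

where $0<\mu\le L$. The negative definite case is obtained by replacing $F$ with $-F$. We denote by $\mathcal K(\mu,L)$ the class of mappings that satisfy (2), and we put $\kappa=L/\mu$. Condition (2) makes $\|F\|^2$ a Lyapunov function of $\dot x=-F(x)$, as in Krasovskii's method [9]. It requires definiteness in only one direction at each point.

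Rates of convergence were left open in [11]. The experiments of [11, 12] show that residual steps often compete with Newton–Krylov methods. This raises a basic question: under the hypothesis that makes residual steps work, can any method do substantially better?

We show that the answer is no for deterministic methods and yes for randomized ones. The table gives the worst-case number of evaluations needed to obtain $\|F(x)\|\le\varepsilon\|F(x_0)\|$, for $\varepsilon\le1/2$ and large $\kappa$. Absolute constants are omitted, and randomized methods must succeed with probability $1/2$.

| Methods | Upper bound, using values of $F$ | Lower bound, allowing all derivatives |
|---|---|---|
| Deterministic | $\kappa^2\log\frac1\varepsilon$ | $\dfrac{\kappa^2}{\log\kappa}\Big(1+\dfrac{\log(1/\varepsilon)}{\log\kappa}\Big)$ |
| Randomized | $\kappa^{5/3}\log\frac1\varepsilon$ | $\dfrac{\kappa^{5/3}}{(\log\kappa)^{1/3}}\Big(1+\dfrac{\log(1/\varepsilon)}{\log\kappa}\Big)$ |

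The upper bounds hold in every dimension. The lower bounds hold for $n\ge\kappa^2$ and $n\ge\kappa^{13}\log(1/\varepsilon)$, respectively. They put no restriction on search directions, storage or arithmetic, so they cover Newton–Krylov, Gauss–Newton and secant-accelerated methods [2]. As in [11], no bound on second derivatives is assumed.

Grapiglia and Chorobura [5] obtained upper complexity bounds for derivative-free nonmonotone line-search methods with a Lipschitz continuous Jacobian. Lower bounds for methods of Gauss–Newton type appear in [18], and lower bounds for minimization under the Polyak–Łojasiewicz condition appear in [19]. If $J$ is uniformly positive definite in *all* directions, the extragradient method needs only $O(\kappa\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$ [8, 16]. Our results show that this rate does not extend to (2). A gap between deterministic and randomized methods is known for a different problem, Goldstein stationarity in nonsmooth optimization [4, 7].

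The randomized step that we use is not new. It is the randomized Runge–Kutta, or randomized midpoint, rule for differential equations [10, 14, 15]. Its order $3/2$ on bounded time intervals is known, as are the corresponding lower bounds for quadrature and initial value problems [1, 6]. Those lower bounds do not apply to (1), because a solver is not obliged to follow a trajectory. Our main contribution is the construction of systems on which no other strategy is substantially cheaper. To hide coordinates we use the resisting oracles of [13] and the random rotations of [3, 17].

Sections 2 and 3 contain the upper bounds. Hard systems are constructed in Section 4, and the lower bounds are proved in Section 5.

**Notation.**

- $J(x)$ is the Jacobian of $F$, and $\|\cdot\|$ is the Euclidean norm or its induced matrix norm.
- $\chi(t)=\min\{1,\max\{0,t\}\}$.
- For a Lipschitz function $p$, we write $p'(v;w)=\limsup_{t\downarrow0}\,[p(v+tw)-p(v)]/t$.
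- Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

## 2 Deterministic residual steps

In this section and the next one, $F\in\mathcal K(\mu,L)$ and $\phi_t$ denotes the flow of $\dot x=-F(x)$.

**Proposition 1.** *For all $x\in\mathbb R^n$ and $t,t'\ge0$,*

$$\|F(\phi_t(x))\|\le e^{-\mu t}\|F(x)\|,\tag{3}$$

$$\|F(\phi_t(x))-F(\phi_{t'}(x))\|\le L|t-t'|\,\|F(x)\|,\qquad \|\phi_t(x)-x+tF(x)\|\le\tfrac12Lt^2\|F(x)\|,\tag{4}$$

$$\|F(x-tF(x))\|\le(1-\mu t+L^2t^2)\|F(x)\|.\tag{5}$$

*Proof.* Along the flow, the derivative of $\|F\|^2$ is $-2\langle JF,F\rangle$. This gives (3). So the speed of the trajectory is at most $\|F(x)\|$, which gives the first inequality of (4). The second follows by integration. Therefore the left-hand side of (5) is at most $(e^{-\mu t}+L^2t^2/2)\|F(x)\|$. Finally, $e^{-\mu t}\le1-\mu t+L^2t^2/2$. □

By (3), each trajectory has finite length and converges to a solution of (1).

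Consider the following instance of DF-SANE. At iteration $k$, choose any $\sigma_k$ with $0<\sigma_{\min}\le|\sigma_k|\le\sigma_{\max}$. For $\alpha=1,1/2,1/4,\dots$, test the points $x_+=x_k\mp\alpha\sigma_kF(x_k)$, and accept the first one such that

$$\|F(x_+)\|\le\max_{0\le j\le\min\{k,M-1\}}\|F(x_{k-j})\|+\eta_k-\gamma\alpha^2\|F(x_k)\|.\tag{6}$$

Here $M\ge1$, $\gamma\in(0,1)$, $\eta_k>0$ and $\eta=\sum_k\eta_k<\infty$.

**Proposition 2.**

*(a) The iteration $x_{k+1}=x_k-\frac{\mu}{2L^2}F(x_k)$ satisfies $\|F(x_k)\|\le e^{-k/(4\kappa^2)}\|F(x_0)\|$.*

*(b) The instance of DF-SANE above halves a nonzero initial residual in $O(\kappa^2\log(2\kappa))$ evaluations. The constant depends only on $M$, $\gamma$, $L\sigma_{\min}$, $L\sigma_{\max}$ and $\eta/\|F(x_0)\|$.*

*Proof.* Part (a) follows from (5).

By (5), one of the two trial points satisfies (6) when $\alpha\le\mu|\sigma_k|/(\gamma+L^2\sigma_k^2)$. Thus the accepted $\alpha$ is at least

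$$\bar\alpha=\min\Big\{1,\frac{L\sigma_{\min}}{2\kappa(\gamma+L^2\sigma_{\max}^2)}\Big\},$$

and an iteration costs $O(\log(2\kappa))$ evaluations. As in [11], let $V_i$ be the largest of the norms $\|F(x_k)\|$ for $(i-1)M<k\le iM$, and let $V_0=\|F(x_0)\|$. As long as all the residual norms exceed $V_0/2$, induction on (6) gives

$$V_{i+1}\le V_i+\sum_{k=iM}^{(i+1)M-1}\eta_k-\gamma\bar\alpha^2V_0/2.$$

This can hold for at most $2(1+\eta/V_0)/(\gamma\bar\alpha^2)$ values of $i$. □

**Remark.** No choice of steplengths, random or not, improves the exponent 2 for iterations of the form $x_{k+1}=x_k-t_kF(x_k)$. To see this, identify $\mathbb R^2$ with $\mathbb C$ and take $F(x)=(\mu+i\sqrt{L^2-\mu^2})x$. Each step multiplies $\|F\|^2$ by $1-2\mu t_k+L^2t_k^2\ge1-\kappa^{-2}$.

## 3 Randomized algorithm and convergence

Given $x_0$ and $\sigma>0$, the following algorithm obtains $x_{k+1}$ from $x_k$ with two evaluations of $F$.

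**Algorithm RR (Randomized residual).**

**Step 1.** Draw $\xi_k$ uniformly from $[0,1]$, independently of the past.

**Step 2.** Set $x_{k+1}=x_k-\sigma F\big(x_k-\xi_k\sigma F(x_k)\big)$.

The residual decays on the time scale $1/\mu$, over which nearby trajectories may separate by a factor exponential in $\kappa$. For this reason we compare the iterates with a new trajectory after each time interval of length about $1/L$.

**Theorem 1.** *Assume that $F\in\mathcal K(\mu,L)$ and $0<\sigma\le\kappa^{-2/3}/(8L)$. Then Algorithm RR satisfies*

$$\mathbb E\|F(x_k)\|\le2e^{-\mu\sigma k/2}\|F(x_0)\|\qquad\text{for all }k.$$

*Proof.* Put $\theta=L\sigma\le1/8$, $k_0=\lfloor1/\theta\rfloor$, $f=\|F(x_0)\|$ and $X_j=\phi_{j\sigma}(x_0)$. A step of the algorithm from $X_j$ with the random number $\xi_j$ leads to $X_{j+1}+m_j+r_j$, where

$$m_j=\int_0^\sigma F(\phi_t(X_j))\,dt-\sigma F(\phi_{\xi_j\sigma}(X_j)),$$

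$$r_j=\sigma F(\phi_{\xi_j\sigma}(X_j))-\sigma F\big(X_j-\xi_j\sigma F(X_j)\big).$$

The vectors $m_j$ are independent and have mean zero. By (3) and (4), $L\|m_j\|\le\theta^2f/2$ and $L\|r_j\|\le\theta^3f/2$.

The mapping $x\mapsto\sigma F(x-\xi\sigma F(x))$ is $\theta(1+\theta)$-Lipschitz. Therefore $E_j=L\,\mathbb E\|x_j-X_j\|$ satisfies

$$E_j\le\theta(1+\theta)\sum_{i<j}E_i+\tfrac12\big(\sqrt j\,\theta^2+j\theta^3\big)f.$$

For $j\le k_0$, the discrete Gronwall inequality gives

$$E_j\le\tfrac12e^{1+\theta}(\theta^{3/2}+\theta^2)f\le3\theta^{3/2}f\le0.14f/\kappa.$$

So, by (3),

$$\mathbb E\|F(x_j)\|\le\big(e^{-\mu\sigma j}+0.14/\kappa\big)f\qquad(j\le k_0).\tag{7}$$

The number $a=\mu\sigma k_0$ belongs to $[7/(8\kappa),1/\kappa]$. Hence

$$0.14/\kappa\le a/(2e)\le e^{-a/2}-e^{-a},$$

and the factor in (7) is at most $e^{-\mu\sigma k_0/2}$ when $j=k_0$. When $j<k_0$, it is at most $2e^{-\mu\sigma j/2}$. Apply these bounds conditionally to successive groups of $k_0$ iterations and to the last incomplete group. □

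**Corollary 1.** *Let $F\in\mathcal K(\mu,L)$, $\varepsilon,\zeta\in(0,1)$ and $\sigma=\kappa^{-2/3}/(8L)$. If $k\ge16\kappa^{5/3}\log(2/(\varepsilon\zeta))$, then $\|F(x_k)\|\le\varepsilon\|F(x_0)\|$ with probability at least $1-\zeta$.*

*Proof.* Use Theorem 1 and Markov's inequality. □

## 4 Construction of hard systems

A *deterministic method* chooses trial points $x_1,x_2,\dots$ in $\mathbb R^n$. At each of them it receives $F$ and all its derivatives, and this counts as one evaluation. Each trial point is an arbitrary measurable function of the previous answers. The method may depend on $n,\mu,L$ and $\varepsilon$. A *randomized method* may also depend on a random seed. The reference point is $x_0=0$.

Write $x=(s,z)\in\mathbb R\times\mathbb R^{n-1}$. Roughly speaking, the norm of a hard mapping will be a function $p(s,y)$, where $y$ is a vector of hidden coordinates of $z$. The direction of $-F$ will be $(1,b(s,y))$. So $s$ acts as a clock, and (2) asks $p$ to decrease along the solutions of $dy/ds=b$.

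Let $0<\nu\le1/100$. A *$\nu$-model of dimension $D$* consists of a 1-Lipschitz function $p:\mathbb R\times\mathbb R^D\to\mathbb R$ and a 4-Lipschitz mapping $b:\mathbb R\times\mathbb R^D\to\mathbb R^D$ such that $\|b\|\le1/100$ and, at every $v=(s,y)$,

$$p'\big(v;(1,b(v))\big)\le-\nu,\qquad p'\big(v;(0,-y)\big)\le3-p(v).\tag{8}$$

In particular, $p(s,0)\le3$. If $p$ is a finite maximum of Lipschitz functions, it suffices to check (8) for the functions that attain the maximum at $v$.

Put $R=13/\nu$ and $\delta=c_0\nu^2/D$, where $c_0>0$ is a small absolute constant. For $S\subset\{1,\dots,D\}$ define

$$W(S,s)=\{(s',y):\ |s'-s|\le\delta,\ |y_i|\le\delta\text{ for }i\notin S\}.$$

Let $W_0(S,s)$ be the subset on which $y_i=0$ for $i\notin S$. We say that $S$ is *closed at $s$* if the following conditions hold on $W(S,s)$:

- $p\ge2$;
- $b_i=0$ for all $i\notin S$;
- $b$ does not depend on the variables $y_i$, $i\notin S$.

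Lemma 1 converts a model into a smooth system whose derivatives say nothing about the coordinates outside a closed set.

**Lemma 1.** *There exist absolute constants $c_0>0$ and $C_0\ge1$ with the following property. To each $\nu$-model of dimension $D$ and each orthonormal family $u_0,\dots,u_D\in\mathbb R^{n-1}$ one can associate a $C^\infty$ mapping $F\in\mathcal K(\nu/100,C_0)$ such that, with $z_*=5u_0$:*

*(a) $\|F(0)\|\le3.1$, and $F(x)=(0,\nu z)$ if $\|z\|\ge R$.*

*(b) $F(x)=(0,\nu(z-z_*))$ if $\|z-z_*\|\le1/2$, and $\|F(x)\|\ge\nu/4$ otherwise.*

*(c) Assume that $S$ is closed at $s$ and that $|\langle z,u_i\rangle|\le\delta/2$ for all $i\in\{0,\dots,D\}\setminus S$. Then $\|F(x)\|\ge1.9$. Moreover, in a neighborhood of $x$, the mapping $F$ is determined by the vectors $u_i$, $i\in S$, and the restriction of $(p,b)$ to $W_0(S,s)$.*

*Proof.* We divide the construction into four steps.

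*Step 1: flattening.* Add a coordinate $y_0$ to the model, put $b_0=0$, and replace $p$ with $p-y_0$. The new $p$ is $\sqrt2$-Lipschitz and still satisfies (8). For $i=0,\dots,D$ define

$$\theta_i=\chi(2p-2)\,\chi\big(1-|b_i|/\sqrt\delta\big),\qquad Y_i=y_i-\theta_i\max\{-\delta,\min\{\delta,y_i\}\},$$

and let $\Phi(s,y)=(s,Y)$. Each $\theta_i$ is $(7/\sqrt\delta)$-Lipschitz, and $\theta_i|b_i|\le\sqrt\delta$. For two points $v=(s,y)$ and $v'=(s',y')$ we have

$$Y_i(v')-Y_i(v)=c_i(y_i'-y_i)+e_i,\qquad 1-\theta_i(v)\le c_i\le1,\qquad|e_i|\le7\sqrt\delta\,\|v'-v\|.$$

Moreover, $c_i=1$ if $|y_i|>\delta$ and $v'$ is close to $v$.

Put $\varsigma=\sqrt{(D+1)\delta}\le\sqrt{2c_0}\,\nu$. Then $\|\Phi(v)-v\|\le\varsigma$ and $\Phi$ is $(1+7\varsigma)$-Lipschitz. For small $t>0$, the formula above also gives

$$\Phi\big(v+t(1,b(v))\big)=\Phi(v)+t\big(1,b(\Phi(v))\big)+O(\varsigma t),$$

$$\Phi\big(v-t(0,y)\big)=\Phi(v)-t(0,Y)+O\big(\varsigma(1+\|y\|)t\big).$$

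From now on let $y_i=\langle z,u_i\rangle$, and define

$$P(x)=p(\Phi(s,y)),\qquad B(x)=\sum_i b_i(s,y)u_i.$$

If $c_0$ is small, $P$ is 2-Lipschitz. By (8) and the two expansions, the following hold almost everywhere in $\{\|z\|\le R\}$:

$$\langle\nabla P,(1,B)\rangle\le-\tfrac34\nu,\qquad\langle\nabla_zP,z\rangle\ge P-\tfrac72.\tag{9}$$

Where $P\le3/4$ we have $p<1$, so all the $\theta_i$ vanish nearby. Hence

$$\langle\nabla_zP,u_0\rangle=-1\quad\text{almost everywhere in }\{P\le3/4\}.\tag{10}$$

Also, $P(s,0)\le3$ and $P(s,z_*)\le-2$.

*Step 2: the residual norm.* Define

$$q=\max\{\nu\|z-z_*\|,\ 2\nu\|z\|-\tfrac12\},\qquad q_\infty=\max\{\nu\|z\|,\ 6+\tfrac\nu2\|z\|\},$$

$$\rho=\min\{\max\{P,q\},\ q_\infty\}.$$

The function $q$ is convex and $2\nu$-Lipschitz, with $q(z_*)=0$ and $q(0)=5\nu$. The function $\rho$ is 2-Lipschitz. It equals $\nu\|z-z_*\|$ when $\|z-z_*\|\le1$, and it equals $q_\infty=\nu\|z\|$ when $\|z\|\ge12/\nu$.

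Consider the vector fields

$$
\begin{aligned}
T_1&=\Big(0,\frac{z_*-z}{\|z_*-z\|}\Big)&&\text{on }\{0<\rho\le3/4\},\\
T_2&=(1,\ B-\nu z/10)&&\text{on }\{1/2\le\rho\le5\},\\
T_3&=(0,\ -z/\|z\|)&&\text{on }\{\rho\ge4\}.
\end{aligned}
$$

We claim that, almost everywhere on the respective sets,

$$\langle\nabla\rho,T_i\rangle\le-\nu/40.\tag{11}$$

Recall that two Lipschitz functions have the same gradient almost everywhere on the set where they agree. Where $\rho=q_\infty$, only $T_3$ is involved, and the derivative is at most $-\nu/2$. Elsewhere, $\|z\|<R$ and $\rho=\max\{P,q\}$, so

$$\nu\|z-z_*\|\le\rho,\qquad2\nu\|z\|\le\rho+\tfrac12.\tag{12}$$

There are three cases.

- *The field $T_1$.* If $\rho=q$, convexity gives $\langle\nabla_z\rho,z_*-z\rangle\le-q\le-\nu\|z-z_*\|$. If $\rho=P$, then (9) and (10) give $\langle\nabla_z\rho,z_*-z\rangle\le-5+7/2$, while $\|z-z_*\|\le1/\nu$. In both situations the derivative is at most $-\nu$.
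- *The field $T_2$.* If $\rho=P$, the derivative is at most $-\frac34\nu+\frac3{10}\nu$, by (9). If $\rho=q$, convexity gives $\langle\nabla q,z\rangle\ge q-5\nu$. So the derivative is at most $2\nu\|B\|-\frac\nu{10}(q-5\nu)\le-\nu/40$.
- *The field $T_3$.* In both situations $\langle\nabla_z\rho,z\rangle\ge\rho-7/2$. By (12), the derivative is at most $-2\nu(\rho-\frac72)/(\rho+\frac12)\le-2\nu/9$.

This proves (11).

*Step 3: a Lipschitz system.* Put $a_1=\chi(3-4\rho)$, $a_3=\chi(\rho-4)$ and $a_2=1-a_1-a_3$. Define

$$T=a_1T_1+a_2T_2+a_3T_3,\qquad G=-\rho\,T/\|T\|,$$

with $G=0$ on the line $z=z_*$. We have $a_1a_3=0$. By (12), the $z$-component of $T_2$ has norm less than $1/2$. Considering the cases $a_2\ge1/3$ and $a_2<1/3$, we obtain $1/3\le\|T\|\le2$.

The product $\rho\|DT\|$ is bounded almost everywhere by an absolute constant. Indeed, $\rho\le2\|z-z_*\|$ controls $T_1$. On $\{\rho\ge4\}$, the inequality $\rho\le3+2\|z\|$ gives $\rho\le8\|z\|$, which controls $T_3$. The field $T_2$ and the derivatives of the weights occur only where $\rho\le5$. Therefore $G$ is $C_0$-Lipschitz for an absolute constant $C_0\ge1$.

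Since $\|G\|=\rho$, (11) gives

$$\langle DG\,G,G\rangle=\rho\langle\nabla\rho,G\rangle\ge\frac\nu{80}\|G\|^2\quad\text{almost everywhere}.\tag{13}$$

Moreover, $G=(0,\nu(z-z_*))$ if $\|z-z_*\|\le1$, and $G=(0,\nu z)$ if $\|z\|\ge12/\nu$.

*Step 4: smoothing.* Let $F$ be the convolution of $G$ with a fixed smooth radial probability density supported in the ball of radius $\delta/4$. Then $\|J\|\le C_0$ and $\|F-G\|\le C_0\delta$. Convolution with this density preserves affine mappings, so (a) and (b) hold for small $c_0$.

If $\|z-z_*\|\le1/2$, then $\langle JF,F\rangle=\nu\|F\|^2$. Otherwise, let $e=F(x)/\|F(x)\|$. At every point within distance $\delta/4$ of $x$, the vector $G/\|G\|$ differs from $e$ by $O(\delta/\nu)$. Averaging (13), we obtain

$$\langle J(x)e,e\rangle\ge\nu/80-O(\delta/\nu)\ge\nu/100.$$

Thus $F\in\mathcal K(\nu/100,C_0)$.

It remains to prove (c). On the ball of radius $\delta/2$ around $x$, the extended function $p$ is at least $2-\delta$. Hence $\theta_i=\chi(1-|b_i|/\sqrt\delta)$, and $Y_i=0$ for $i\notin S$. On this ball, therefore, $P\ge2$, and both $P$ and $B$ are determined by the stated data. Since $\rho\ge2$, the field $T_1$ is not used. The term $\nu\|z-z_*\|$ does not affect $\rho$ either: it is smaller than $P$ when it is below 2, and smaller than $2\nu\|z\|-1/2$ otherwise. So $G$ is determined on this ball, and (c) follows. □

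We call the mappings of Lemma 1 *basic*. A basic mapping has the same form near its solutions as at infinity, so small copies can be nested. Lemma 2 uses this fact to pass from a fixed reduction of the residual to an arbitrary one.

**Lemma 2.** *Fix $\nu$, $n$ and $N$, and put $\vartheta=\nu/30$. Assume that, for every deterministic method, some basic mapping has norm at least $1.9$ at the first $N$ trial points. Then, for every $j\ge1$ and every deterministic method, there exists a $C^\infty$ mapping $F\in\mathcal K(\nu/100,C_0)$ that satisfies Lemma 1(a) and has norm at least $1.9\,\vartheta^{j-1}$ at the first $jN$ trial points.*

*Assume instead that a single random basic mapping has the first property, for each deterministic method, with probability at least $1-\zeta$. Then a single random mapping has the second property, for each deterministic method, with probability at least $1-j\zeta$.*

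*Proof.* We use induction on $j$. Given a basic mapping $F^1$ and a mapping $F^2$ of the kind obtained for $j-1$, define

$$F(x)=\begin{cases}\vartheta F^2\big((x-(0,z_*))/\vartheta\big)&\text{if }\|z-z_*\|\le1/2,\\ F^1(x)&\text{otherwise,}\end{cases}$$

where $z_*$ corresponds to $F^1$. Since $\vartheta R<1/2$, the two formulas agree when $\vartheta R\le\|z-z_*\|\le1/2$. So $F$ is smooth, belongs to $\mathcal K(\nu/100,C_0)$ and satisfies Lemma 1(a).

Choose $F^1$ for the given method. The first $N$ trial points lie outside the tube $\|z-z_*\|\le1/2$, so their answers do not involve $F^2$. With $F^1$ fixed, the rest of the run defines a deterministic method for $F^2$. Choose $F^2$ for that method. At the next $(j-1)N$ trial points, $\|F\|$ is at least $1.9\,\vartheta^{j-1}$ inside the tube and at least $\nu/4\ge1.9\,\vartheta$ outside it.

In the random case, take $F^1$ and $F^2$ independent and add the failure probabilities. □

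Given $\mu$, $L$ and $\varepsilon\le1/2$, with $\kappa$ large, we will take

$$\nu=\frac{100C_0}\kappa,\qquad j=1+\Big\lfloor\frac{\log(1/(2\varepsilon))}{\log(30/\nu)}\Big\rfloor.\tag{14}$$

Then $1.9\,\vartheta^{j-1}>3.1\,\varepsilon$. Moreover, $j=\Omega(1+\log(1/\varepsilon)/\log\kappa)$ and $j\le2\log(1/\varepsilon)$. Multiplication by $L/C_0$ takes $\mathcal K(\nu/100,C_0)$ to $\mathcal K(\mu,L)$. Thus, to prove that more than $jN$ evaluations are needed, it suffices to verify a hypothesis of Lemma 2.

## 5 Lower bounds

In both proofs the $s$-axis is divided into *cells* $[i\Delta,(i+1)\Delta)$, $i\in\mathbb Z$. Let $\beta$ be the $\Delta$-periodic tent function that vanishes at the ends of each cell and equals 2 at its midpoint. It has mean 1 and is $(4/\Delta)$-Lipschitz. We will always have $2\delta<\Delta$, so at most two cells meet $[s-\delta,s+\delta]$.

Theorem 2 says that no deterministic method improves the exponent of Proposition 2. The idea is to let the drift $b$ in a cell depend on the time at which the method first visits it. The method then gains only the decrease of $p$ that corresponds to the visited cells.

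**Theorem 2.** *There exist absolute constants $c,\kappa_0>0$ with the following property. Assume that $\kappa\ge\kappa_0$, $0<\varepsilon\le1/2$ and $n\ge\kappa^2$. For every deterministic method there exists a $C^\infty$ mapping $F\in\mathcal K(\mu,L)$ such that $\|F(x_t)\|>\varepsilon\|F(0)\|$ for all*

$$t\le c\,\frac{\kappa^2}{\log\kappa}\Big(1+\frac{\log(1/\varepsilon)}{\log\kappa}\Big).$$

*Proof.* Take $\nu$ as in (14) and put

$$H=\lceil2\log_2(1/\nu)\rceil,\qquad\Delta=2\nu(H+1),\qquad N=\lfloor1/(8\nu\Delta)\rfloor.$$

Then $N=\Omega(\kappa^2/\log\kappa)$ and $N+1\le2^H$.

We use the classical dyadic factorization of the triangular matrix of ones. Index the coordinates of $y$ by the $D=2^{H+1}-1$ dyadic intervals $I$ of $\{1,\dots,2^H\}$, and let $e_I$ be the coordinate vectors. For $0\le k\le N$, let $\mathcal P_k$ be a partition of $\{k+1,\dots,2^H\}$ into at most $H+1$ dyadic intervals. For $1\le t\le N+1$ define

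$$w_t=2\sqrt{H+1}\sum_{I\ni t}e_I,\qquad\ell_k=\frac1{2\sqrt{H+1}}\sum_{I\in\mathcal P_k}e_I.$$

Then

$$\|w_t\|=2(H+1),\qquad\|\ell_k\|\le\tfrac12,\qquad\langle\ell_k,w_t\rangle=\mathbf 1_{\{t>k\}}.\tag{15}$$

*The model.* Suppose that every cell has a label in $\{1,\dots,N+1\}$, and that each label $t\le N$ is used at most twice. Let $l(s)$ be the label of the cell that contains $s$. Define $b(s,y)=\nu\beta(s)w_{l(s)}$ and $p=\max_{0\le k\le N}p_k$, where

$$p_k(s,y)=\frac52+\nu\int_0^s(\beta-1)-\nu\int_{-\infty}^s\beta\,\mathbf 1_{\{l\le k\}}-\langle\ell_k,y\rangle.$$

By the choice of $\Delta$, the mapping $b$ is 4-Lipschitz. For small $\nu$ we have $\|b\|\le1/100$, and each $p_k$ is continuously differentiable and 1-Lipschitz. By (15), the derivative of $p_k$ along $(1,b)$ is

$$\nu(\beta-1)-\nu\beta\mathbf 1_{\{l\le k\}}-\nu\beta\mathbf 1_{\{l>k\}}=-\nu.$$

Its derivative along $(0,-y)$ is $\langle\ell_k,y\rangle\le\frac52+\nu\Delta-p_k\le3-p_k$. So $(p,b)$ is a $\nu$-model for every such labeling.

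*The choice of labels and vectors.* When the method produces $x_t=(s_t,z_t)$, $t\le N$, proceed as follows.

- Give the label $t$ to the unlabeled cells that meet $[s_t-\delta,s_t+\delta]$.
- Choose orthonormal vectors $u_I$, for $\min I=t$, orthogonal to $z_1,\dots,z_t$ and to the vectors already chosen.

After $N$ points, give the label $N+1$ to all the remaining cells. Choose the remaining vectors, including $u_0$, in the same way, orthogonal to $z_1,\dots,z_N$. This is possible because $D+1+N\le5\nu^{-2}\le n-1$.

We must show that the answer at $x_t$ does not depend on later choices. Let $S_t=\{I:\min I\le t\}$. On $W(S_t,s_t)$ only labels at most $t$ occur, so $b$ is supported on $S_t$. For $k\ge t$, the vector $\ell_k$ is supported outside $S_t$. Therefore, on $W(S_t,s_t)$ and for small $\nu$,

$$p\ge p_t\ge\tfrac52-\nu\Delta-2\nu\Delta N-\delta\sqrt D\ge2.$$

Thus $S_t$ is closed at $s_t$.

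On $W_0(S_t,s_t)$ we have $p_k\le p_t$ for $k\ge t$. Hence $p=\max_{k\le t}p_k$ on this set, and this function depends only on the labels assigned up to time $t$. Finally, $z_t$ is orthogonal to $u_0$ and to all $u_I$ with $I\notin S_t$.

By Lemma 1(c), the derivatives of $F$ at $x_t$ are determined at time $t$, and $\|F(x_t)\|\ge1.9$. So the procedure is consistent and yields the first hypothesis of Lemma 2. The theorem follows from (14). □

A randomized method can sample cells that the previous construction leaves unvisited, so Theorem 3 requires a different model. Its coordinates form $K$ blocks of size $m$. In each block, the drift has a useful average direction, but it moves only one coordinate at a time. Progress in a block is measured by a trimmed mean, which ignores any small set of coordinates. The blocks become accessible one after another.

**Theorem 3.** *There exist absolute constants $c,\kappa_0>0$ with the following property. Assume that $\kappa\ge\kappa_0$, $0<\varepsilon\le1/2$ and $n\ge\kappa^{13}\log(1/\varepsilon)$. For every randomized method there exists a $C^\infty$ mapping $F\in\mathcal K(\mu,L)$ such that, with probability at least $9/10$, $\|F(x_t)\|>\varepsilon\|F(0)\|$ for all*

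$$t\le c\,\frac{\kappa^{5/3}}{(\log\kappa)^{1/3}}\Big(1+\frac{\log(1/\varepsilon)}{\log\kappa}\Big).$$

*Proof.* Take $\nu$ as in (14), and put $\lambda=4\nu$ and $\Lambda=\log(1/\lambda)$. Let $m$ be the largest multiple of 8 such that $4\lambda m^{3/2}\le\Lambda$. Define

$$\Delta=\Lambda/m,\qquad h=2\lambda\sqrt m,\qquad r=4h,\qquad\alpha=2\lambda\Lambda.$$

*Step 1: one block.* Let $e_1,\dots,e_m$ be the coordinate vectors of $\mathbb R^m$, and let $e=(1,\dots,1)/\sqrt m$. Let $i(s)\in\{1,\dots,m\}$ be the index, modulo $m$, of the cell that contains $s$. Put

$$a(s)=\lambda\sqrt m\,\beta(s)e_{i(s)},\qquad\omega(s)=\int_0^s(a-\lambda e).$$

The mapping $a$ is 1-Lipschitz and $\Lambda$-periodic, with mean $\lambda e$, and $\|a\|\le h$. Hence $\omega$ is periodic, and

$$|\omega_i|\le\lambda\Lambda/\sqrt m,\qquad\|\omega\|\le\lambda\Lambda,\qquad\|\omega'\|\le2h.\tag{16}$$

For $v\in\mathbb R^m$ with ordered entries $v_{(1)}\le\dots\le v_{(m)}$, define the scaled trimmed mean

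$$\operatorname{tm}(v)=\frac2{\sqrt m}\sum_{m/4<i\le3m/4}v_{(i)}.$$

It is positively homogeneous, and $\operatorname{tm}(v+te)=\operatorname{tm}(v)+t$. Since sorting is nonexpansive, it is $\sqrt2$-Lipschitz. By (16), if at most $m/4$ entries of $v$ exceed $\delta$ in modulus, then

$$|\operatorname{tm}(v-\omega(s))|\le\delta\sqrt m+\lambda\Lambda\le\alpha.\tag{17}$$

The last inequality uses $D\ge m$, which will hold below.

Define also

$$g(d)=r\,\chi\Big(\frac{|d|-\alpha}r\Big),\qquad\psi(d)=\int_\alpha^d\frac{d\xi}{\lambda+g(\xi)},\qquad\tau=\psi(\alpha+2r)-\psi(-\alpha-r).$$

Direct integration gives

$$\tau=4\Lambda+2\log(1+8\sqrt m)+\frac r{\lambda+r},$$

so $4\Lambda\le\tau=O(\Lambda)$. We will need the inequality

$$\psi'(d)(d+\alpha)\le\psi(d)+\tau\qquad\text{for all }d\in\mathbb R.\tag{18}$$

For $d\ge-\alpha$, it follows from the concavity of $\psi$ on $[-\alpha,\infty)$ and from $-\psi(-\alpha)\le\tau$. For $d<-\alpha$,

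$$\psi'(d)(d+\alpha)-\psi(d)=\frac{2\alpha}\lambda+\int_d^{-\alpha}\big(\psi'(\xi)-\psi'(d)\big)d\xi\le\int_{-\alpha-r}^\alpha\psi'\le\tau,$$

because the first integrand vanishes for $\xi\le-\alpha-r$.

*Step 2: the model.* Put $K=\lfloor1/(\lambda\tau)\rfloor$ and $D=Km$. Write $y=(y^1,\dots,y^K)$, with $y^k\in\mathbb R^m$. Define

$$d_k=\operatorname{tm}(y^k-\omega(s)),\qquad\chi_k=\chi\Big(\frac{d_k-\alpha-r}r\Big),$$

$$A_K=1,\qquad A_k=\min_{i>k}\chi_i\quad(0\le k<K),\qquad w_k=A_k-A_{k-1}.$$

The model is

$$b^k=w_k\,a(s)+g(d_k)\,e,\qquad p=\max_{1\le k\le K}p_k,\qquad p_k=2+\frac\lambda2\big(k\tau-\psi(d_k)\big).$$

We first check the size conditions. The weights $w_k$ are nonnegative and their sum is at most 1. The mapping $(\chi_k)\mapsto(w_k)$ is continuous and piecewise affine. On each piece, every $w_k$ involves at most two variables, with coefficients $\pm1$, and every variable occurs in at most two weights. So this mapping is 2-Lipschitz.

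Observe that $h\sqrt K=O(\lambda^{1/6})$. Hence, for small $\nu$, the vector $(d_k)$ is a 2-Lipschitz function of $(s,y)$. The Lipschitz constant of $b$ is then at most $1+h(2/r)\cdot2+2=4$. Moreover, $\|b\|\le h+r\sqrt K\le1/100$. Since $0<\psi'\le1/\lambda$, each $p_k$ has Lipschitz constant at most $\sqrt{(1+4h^2)/2}\le1$.

Now we prove the first inequality of (8). Along $(1,b)$, the derivative of $y^k-\omega(s)$ is $(w_k-1)a+(\lambda+g(d_k))e$. Thus $d_k$ increases at a rate of at least

$$\lambda+g(d_k)-\sqrt2\,(1-w_k)h.\tag{19}$$

Assume that $p_k=p$. We claim that (19) is at least $(\lambda+g(d_k))/2$. If $|d_k|\ge\alpha+r$, this follows from $g(d_k)=4h$. If $|d_k|<\alpha+r$, then $\chi_k=0$, so $A_{k-1}=0$. For $i>k$, the inequality $p_i\le p_k$ gives

$$\psi(d_i)\ge\psi(d_k)+\tau\ge\psi(\alpha+2r),$$

so $\chi_i=1$. Hence $A_k=1$ and $w_k=1$, and the claim holds again. Since $\psi'=1/(\lambda+g)$, the upper derivative of $p_k$ along $(1,b)$ is at most $-\lambda/4=-\nu$.

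For the second inequality of (8), write $(1-t)y^k-\omega=(1-t)(y^k-\omega)-t\omega$. Since $\sqrt2\|\omega\|\le\alpha$, the trimmed mean of this vector is at least $d_k-t(d_k+\alpha)$ for $0<t<1$. By (18), the upper derivative of $p_k$ along $(0,-y)$ is at most

$$\frac\lambda2\big(\psi(d_k)+\tau\big)=2-p_k+\frac\lambda2(k+1)\tau\le3-p_k.$$

So $(p,b)$ is a $\nu$-model.

*Step 3: closed sets.* Let $N=Km/8$. Then $N=\Omega(\kappa^{5/3}/(\log\kappa)^{1/3})$ and $D=O(\kappa^{5/3})$. Divide the first $N$ trial points into $K$ consecutive groups of $m/8$ points. Assign these groups to the blocks $K,K-1,\dots,1$, in this order.

Suppose that $x_t=(s_t,z_t)$ is assigned to block $k$. Let $S_t$ consist of

- all the coordinates of the blocks $k+1,\dots,K$;
- the coordinates $i(s)$ of block $k$ such that $|s-s_{t'}|\le\delta$ for some $t'\le t$ in the current group.

The sets $S_t$ increase with $t$, and $S_t$ contains at most $m/4$ coordinates of block $k$.

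By (17), on $W(S_t,s_t)$ we have $|d_i|\le\alpha$ for all $i\le k$. Thus $p\ge p_k\ge2$, and $g(d_i)=\chi_i=0$ for $i\le k$. It follows that $b^i=0$ for $i<k$ and that $b^k=A_ka$ is supported on $S_t$. It also follows that $b$ depends only on $s$ and on the blocks $k+1,\dots,K$. So $S_t$ is closed at $s_t$.

*Step 4: random coordinates.* Let $u_0,\dots,u_D$ be a uniformly distributed orthonormal family, and let $F$ be the corresponding basic mapping. Fix a deterministic method and consider the following simulated run. If $\|z_t\|>R$, answer with the derivatives of $(0,\nu z)$. Otherwise, give the answer that would result from keeping the vectors $u_i$, $i\in S_t$, and completing them with vectors orthogonal to $z_t$. By Lemma 1(c), this answer does not depend on the completion.

In the simulated run, $x_t$ and $S_t$ are functions of the vectors indexed by $S_{t-1}$, where $S_0=\emptyset$. Given those vectors, each remaining $u_i$ is uniformly distributed on a unit sphere in a space of dimension at least $n-1-D$. Consider the event that $\|z_t\|\le R$ and $|\langle z_t,u_i\rangle|>\delta/2$ for some $t\le N$ and some $i\in\{0,\dots,D\}\setminus S_{t-1}$. By Chebyshev's inequality, its probability is at most

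$$\zeta=\frac{4N(D+1)R^2}{\delta^2(n-1-D)}=O\big(\kappa^{38/3}/n\big).$$

Outside this event, Lemma 1(a), Lemma 1(c) and induction on $t$ show that the true run coincides with the simulated one, and that $\|F(x_t)\|\ge1.9$ for all $t\le N$. This is the second hypothesis of Lemma 2.

By (14) and the assumption on $n$, we have $j\zeta=O(\kappa^{-1/3})\le1/10$ for large $\kappa$. Lemma 2 therefore gives a random mapping on which each deterministic method fails, during its first $jN$ evaluations, with probability at least $9/10$. Averaging over the seed of a randomized method, we find one realization of this mapping with the required property. □

**Corollary 2.** *Fix $\varepsilon\in(0,1/2]$. Consider the least number of evaluations that suffices, for every $n$ and every $F\in\mathcal K(\mu,L)$, to obtain $\|F(x)\|\le\varepsilon\|F(x_0)\|$. As $\kappa\to\infty$, this number is $\kappa^{2+o(1)}$ for deterministic methods and $\kappa^{5/3+o(1)}$ for randomized methods with success probability $1/2$. Both statements hold whether or not derivatives are available.*

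*Proof.* Combine Proposition 2(a), Corollary 1 and Theorems 2 and 3. □

## 6 Conclusions

For systems that satisfy (2), we have obtained the following results on the worst-case number of evaluations in high dimension.

1. A residual step of suitable constant length is optimal among all deterministic methods, up to powers of $\log\kappa$. For halving the residual, the same is true of the instance of DF-SANE in Proposition 2, with the quantities listed there held fixed.
2. One random steplength per iteration lowers the exponent of $\kappa$ from $2$ to $5/3$. The resulting method uses two residuals per iteration and a fixed number of vectors.
3. No randomized method has a smaller exponent.
4. Access to Jacobians, their transposes or higher derivatives changes neither exponent.

The logarithmic gaps between the upper and lower bounds remain open. Our hard systems have rapidly varying Jacobians and a line of solutions. We have not determined the exponents when the Jacobian has a moderate Lipschitz constant, when the solution is required to be unique, or when the dimension is small. We have also made no numerical experiments. In particular, it remains to be seen whether the random step can be combined profitably with the spectral coefficient.
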